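# Convergence of Stochastic Bidirectional Parameter Updates through a Single Drift Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) methods that send each client a different random mutation of the global model have been proposed to improve generalization and privacy. Goel et al. state an $O(1/T)$ convergence theorem for one such method, Stochastic Bidirectional Parameter Updates (SBPU). We prove this rate with one lemma and one induction, for every mutation rate $\alpha<1/2$ and every number $E$ of local steps. Our bound implies their inequality, with its printed constants, whenever $16\alpha^2(E-1)^2\ge E$. Some restriction is unavoidable. Their bounded-gradient assumption can only hold on a bounded set, and when it is imposed on the points that the algorithm visits, their inequality is false for small $\alpha$. For $E\ge200$, our threshold on $\alpha$ is optimal within a factor of 16. With at least two clients, the same argument recovers the printed inequality for every $\alpha<1/2$ once $T$ is large.

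## 1. Introduction

In FL [9], clients train on their own data and a server averages the resulting models. Averaging after several local steps causes the clients to drift apart, and a convergence proof must control this drift. Mutation adds a second source of drift, because the clients no longer start a round from the same point. It also couples the rounds, since each mutation is built from the preceding global update.

Recently, Goel et al. [2] proposed SBPU and stated a convergence bound for smooth, strongly convex losses (their Theorem 1, reproduced as Eq. (3) below). Their analysis is modeled on that of FedAvg by Li et al. [8]. That argument follows a virtual average of the local iterates. It combines a one-step distance inequality involving a heterogeneity constant, a variance lemma and a divergence lemma, all before any mutation is considered.

We ask two questions: 1) How little is needed to prove the rate? 2) When do the printed constants hold? We answer them by measuring every local iterate from the last global model and treating a whole round as one inexact gradient step.

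**Our Contributions:** We give a short proof of an explicit $O(1/T)$ bound for SBPU (Theorem 1). It needs no virtual sequence, heterogeneity constant, variance lemma or independence between clients, and its constant is linear rather than quadratic in $E$. It yields the printed inequality at every $T$ above a threshold on $\alpha$, and at all large $T$ without that threshold (Proposition 2). We do not prove the printed inequality without restriction, because it is false whenever its assumptions are read in the non-vacuous way described in Section 4.2 (Section 5).

## 2. Related work

The relevant work falls into analyses of local training, methods that perturb the clients' starting points, and general tools for SGD.

Stich [14] analyzed local SGD through a virtual averaged sequence, and Li et al. [8] treated heterogeneous clients in this way. The step sizes and assumptions used here come from [8]. Viewing a round as one inexact step is also standard; see Karimireddy et al. [7]. Haddadpour and Mahdavi [3] analyzed local methods through function values and the Polyak–Łojasiewicz (PL) inequality.

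Among perturbation methods, FedMut [4] is the closest predecessor of SBPU: it mutates the global model according to its latest change. FedInit [15] moves each client's starting point away from that client's previous local model, and has an analysis under the PL condition. We know of no proof of the SBPU theorem other than the one announced in the supplement of [2]. That supplement was not available to us, so our comparison of proofs is with [8], on which [2] bases its analysis.

We borrow three general tools. Combining smoothness with the PL inequality is due to Polyak [12]; see Karimi et al. [6] for SGD. Starting a $C/t$ induction from the gradient bound appears in Rakhlin et al. [13]. The last step of Proposition 2 is a case of Chung's lemma [1]. Nguyen et al. [11] pointed out that strong convexity is incompatible with globally bounded gradients.

Our addition is the drift estimate in Lemma 3. It uses the symmetry of the mutation to remove a cross term, and strong convexity to offset the decay of the step size.

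## 3. Preliminaries

### 3.1. Overview of Federated Learning

There are $K$ clients with differentiable losses $f_i:\mathbb R^d\to\mathbb R$. The objective $f=\frac1K\sum_i f_i$ has minimizer $w^*$ and minimum $f^*$. Let $w^0$ be the initial model and $w^n$ the global model after $n$ rounds, that is, after $T=nE$ local steps. These are $w_1$ and $w_T$ in [2].

In round $n\ge1$, client $i$ receives a mutation $\delta_n^i$ and computes
$$
x_0^i=w^{n-1}+\delta_n^i,\qquad x_k^i=x_{k-1}^i-\eta_{(n-1)E+k}\,g_k^i\quad(1\le k\le E). \tag{1}
$$
Here $g_k^i=\nabla f_i(x_{k-1}^i;\xi_k^i)$ has conditional mean $\nabla f_i(x_{k-1}^i)$ given the past. The server sets $w^n=\frac1K\sum_i x_E^i$. We write $\Delta_n=w^n-w^{n-1}$ and $\Delta_0=0$.

### 3.2. Standard Inequalities

If $\phi$ is $L$-smooth and $\mu$-strongly convex with minimum $\phi^*$, then for all $x,y$ [10, Section 2.1]:

- **(F1)** $\|\nabla\phi(x)-\nabla\phi(y)\|\le L\|x-y\|$.
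- **(F2)** $\langle x-y,\nabla\phi(x)-\nabla\phi(y)\rangle\ge\mu\|x-y\|^2$.
- **(F3)** $2\mu(\phi(x)-\phi^*)\le\|\nabla\phi(x)\|^2\le2L(\phi(x)-\phi^*)$.

No other optimization results are used.

## 4. Methodology

### 4.1. Stochastic Bidirectional Parameter Updates

SBPU moves each filter along a recent global update. The multiplier comes from a uniformly shuffled list containing equally many copies of $-1,1,-2,2$. The analysis in [2] starts from the property
$$
\alpha\|\Delta_{n-1}\|\le\|\delta_n^i\|\le2\alpha\|\Delta_{n-1}\|,
$$
and its constant requires $\alpha<1/2$. We use only the symmetry of the list and the upper bound in mean square:
$$
\mathbb E[\delta_n^i\mid\text{earlier rounds}]=0,\qquad \mathbb E\|\delta_n^i\|^2\le4\alpha^2\,\mathbb E\|\Delta_{n-1}\|^2. \tag{2}
$$
The dual-gradient rule in Algorithm 2 of [2] also uses the update from two rounds earlier, and need not satisfy the stated property. Section B extends Theorem 1 to that rule.

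### 4.2. Convergence Analysis

We take the assumptions of [2], for every client $i$.

**Assumption 1:** $f_i(v)\le f_i(w)+\langle\nabla f_i(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.

**Assumption 2:** $f_i(v)\ge f_i(w)+\langle\nabla f_i(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$, where $\mu>0$.

**Assumption 3:** $\mathbb E\|\nabla f_i(w;\xi)-\nabla f_i(w)\|^2\le\sigma_i^2$.

**Assumption 4:** $\mathbb E\|\nabla f_i(w;\xi)\|^2\le G^2$.

The range of $w$ in Assumption 4 is not specified in [2]. It cannot be all of $\mathbb R^d$: Jensen's inequality would give $\|\nabla f_i(w)\|\le G$ everywhere, whereas (F2) makes $\nabla f_i$ unbounded [11]. Under that reading the theorem of [2] holds vacuously, which we do not count as a proof. Following [8], we impose Assumptions 3 and 4 along the run, meaning at the global models and at the local iterates of client $i$.

Set
$$
\kappa=\frac L\mu,\qquad\gamma=\max(8\kappa,E),\qquad\eta_t=\frac2{\mu(t+\gamma)},\qquad\bar\sigma^2=\frac1{K^2}\sum_i\sigma_i^2 .
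$$
The inequality stated in [2] is
$$
\mathbb Ef(w^n)-f^*\le\frac{4\kappa}{\gamma+T}\left(\frac B{2\mu}+L\|w^0-w^*\|^2\right),\qquad
B=\bar\sigma^2+\frac{32\alpha^2}{1-4\alpha^2}(E-1)^2G^2. \tag{3}
$$

**Theorem 1. (Convergence of SBPU)** *Let Assumptions 1, 2 and 4 hold, and let Eq. (2) hold with $0\le\alpha<1/2$. For all $K,E\ge1$ and $n\ge0$, with $T=nE$,*
$$
\mathbb Ef(w^n)-f^*\le\frac{4\kappa}{\gamma+T}\cdot\frac{EG^2}{\mu(1-4\alpha^2)}. \tag{4}
$$
*In particular, Eq. (3) holds as printed whenever $16\alpha^2(E-1)^2\ge E$.*

Thus Eq. (3) is valid for all parameters once $B$ is replaced by $2EG^2/(1-4\alpha^2)$. For $E\ge2$, it is also enough to replace the numerator $32\alpha^2$ by $4$. For $E=100$, the printed constants hold for every $0.026\le\alpha<1/2$.

Below the threshold, the printed inequality is recovered in long runs.

**Proposition 2. (Long runs)** *In addition, let Assumption 3 hold and let $K\ge2$. Suppose the clients draw their mutations and batches independently given the past, as in SBPU. Then*
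$$
\limsup_{n\to\infty}\,(\gamma+T)\big(\mathbb Ef(w^n)-f^*\big)\le\frac{4\kappa\bar\sigma^2}{3\mu}. \tag{5}
$$
*Hence, for every $E\ge1$ and $\alpha<1/2$, Eq. (3) holds for all large $T$, provided its right side is nonzero.*

Complete proofs are in the supplementary material below. Section A alone proves Theorem 1.

## 5. Counterexamples and Results Obtained

Both examples use exact gradients, so $\bar\sigma=0$. The first round has no mutation, since $\Delta_0=0$.

### 5.1. Identical Clients

*Eq. (3) can fail whenever $E\ge200$ and $\alpha\le1/(60\sqrt E)$.*

Take $f_i(w)=\frac12\|w\|^2$ for all $i$, and $\|w^0\|=1$. Then $\mu=L=1$ and $\gamma=E$. Allow any mutations with $\|\delta_n^i\|\le2\alpha\|\Delta_{n-1}\|$, and let $\bar\delta_n$ be their average.

Each local step multiplies the iterate by a number in $[0,1]$. So $w^n=p_n(w^{n-1}+\bar\delta_n)$ with $p_n\in[0,1]$, and
$$
\|w^n\|+\|\Delta_n\|\le\|w^{n-1}\|+2\|\bar\delta_n\|\le\|w^{n-1}\|+\|\Delta_{n-1}\|\le\dots\le1 .
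$$
All global and local models therefore stay in the unit ball, where Assumption 4 holds with $G=1$. After one round,
$$
w^1=\prod_{s=E+1}^{2E}\Big(1-\frac2s\Big)w^0=\frac{E-1}{4E-2}\,w^0,\qquad\text{so}\qquad f(w^1)-f^*\ge\frac1{50}=0.02 .
$$
The right side of Eq. (3) at $T=E$ is
$$
\frac{B+2}E\le\frac{32\alpha^2E}{1-4\alpha^2}+\frac2E<0.009+0.01<0.02 .
$$

Theorem 1 gives Eq. (3) for $\alpha\ge\sqrt E/(4(E-1))$, and this threshold is less than 16 times $1/(60\sqrt E)$. The example also shows that the factor $E$ in Eq. (4) cannot be replaced by $o(E)$.

### 5.2. Heterogeneous Clients

*For every $E\ge2$, Eq. (3) can fail for all sufficiently small $\alpha$.*

This is the drift effect studied in [8]. Take $f_1(w)=(w-1)^2$ and $f_2(w)=\frac12(w+2)^2$, so that $\mu=1$, $L=2$ and $w^*=0$. Run one round from $w^0=0$. The iterates stay in $[-2,1]$, where $G=6$ is valid. They satisfy
$$
x_k^1+x_k^2=(1-\eta_k)(x_{k-1}^1+x_{k-1}^2)-\eta_kx_{k-1}^1 .
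$$
Since $x_0^1=x_0^2=0$ and $x_k^1>0$ for $k\ge1$, the sum is negative for $k\ge2$. Hence $f(w^1)-f^*$ is a positive number independent of $\alpha$. The right side of Eq. (3) tends to zero as $\alpha\to0$.

## 6. Conclusion and Future Work

One drift estimate and one descent step per round give the $O(1/T)$ rate of SBPU for every $\alpha<1/2$. The constants printed in [2] hold at every horizon when $16\alpha^2(E-1)^2\ge E$. Under the conditions of Proposition 2 they also hold at all large horizons, but they fail in general. We have not determined exactly which of the remaining finite-horizon cases, including $E=1$, satisfy Eq. (3); for these we prove Eq. (4). It would also be useful to remove Assumption 4 while keeping the proof equally short.

---

# Supplementary Material

## A. Proof of Theorem 1

For round $n$, write
$$
w=w^{n-1},\qquad m=n+\frac\gamma E,\qquad s_k=E(m-1)+k,\qquad\lambda_k=\frac2{\mu s_k}.
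$$
Thus $\lambda_k$ is the step size of the $k$-th local step, and $\gamma+T=Em$. Since $\gamma\ge E$, we have $\lambda_j\le2\lambda_k$ for all $1\le j,k\le E$. By Assumption 4 and Jensen's inequality [5], $\mathbb E\|\nabla f_i(w)\|^2\le G^2$, and the same bound holds for $\nabla f$ at every global model. Put
$$
R^2=\frac{8G^2}{\mu^2(1-4\alpha^2)} .
$$

**Lemma 3. (Drift)** *For $n\ge1$, every client $i$ and $0\le k\le E$,*
$$
\mathbb E\|x_k^i-w\|^2\le\frac{R^2}{(m-1)^2},\qquad\mathbb E\|\Delta_n\|^2\le\frac{R^2}{m^2}.
$$

*Proof.* We use induction on $n$. Fix a client, drop its index from $x$ and $g$, and let $d_k=\mathbb E\|x_k-w\|^2$. By Eq. (2) and the previous round (or $\Delta_0=0$),
$$
d_0\le\frac{4\alpha^2R^2}{(m-1)^2}. \tag{6}
$$
The mutation is centered, so it contributes nothing to $\mathbb E\langle x_{k-1}-w,\nabla f_i(w)\rangle$. Hence (F2) and Cauchy–Schwarz give
$$
\mathbb E\langle x_{k-1}-w,\nabla f_i(x_{k-1})\rangle
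\ge\mu d_{k-1}-\sum_{j<k}\lambda_j\,\mathbb E\langle g_j,\nabla f_i(w)\rangle
\ge\mu d_{k-1}-2(k-1)\lambda_kG^2 .
$$
Expanding the square in Eq. (1) therefore yields
$$
d_k\le\Big(1-\frac4{s_k}\Big)d_{k-1}+(4k-3)\lambda_k^2G^2 .
$$
Multiply by $s_k^2$, use $s_k^2-4s_k\le s_{k-1}^2$, and sum. Since $\sum_{j\le k}(4j-3)\le2E^2$, Eq. (6) gives
$$
s_k^2d_k\le s_0^2d_0+\frac{8E^2G^2}{\mu^2}\le4\alpha^2E^2R^2+(1-4\alpha^2)E^2R^2=E^2R^2 .
$$
The first claim follows from $s_k\ge E(m-1)$. The second follows from $s_E=Em$ and convexity of $\|\cdot\|^2$, because $\Delta_n$ is the average of the vectors $x_E^i-w$. ∎

*Proof of Theorem 1.* Let $F_n=\mathbb Ef(w^n)-f^*$ and $V=LR^2/2$. Eq. (4) says that $F_n\le V/m$, which we prove by induction on $n$.

By (F3), $F_n\le G^2/(2\mu)\le V/(8\kappa)$ for every $n$. This settles all $n$ with $m\le8\kappa$, including $n=0$.

Now let $m>8\kappa\ge8$, and put $a^2=\mathbb E\|\nabla f(w)\|^2$, so that $2\mu F_{n-1}\le a^2\le G^2$. The mutations are centered and the gradients are unbiased. Hence, by (F1), Cauchy–Schwarz and Lemma 3,
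$$
\mathbb E\langle\nabla f(w),\Delta_n\rangle
=-\sum_k\lambda_k\,\mathbb E\Big\langle\nabla f(w),\frac1K\sum_i\nabla f_i(x_{k-1}^i)\Big\rangle
\le\sum_k\lambda_k\Big(-a^2+\frac{aLR}{m-1}\Big).
$$
Since $\frac2{\mu m}\le\sum_k\lambda_k\le\frac2{\mu(m-1)}$, smoothness of $f$ gives
$$
F_n\le\Big(1-\frac4m\Big)F_{n-1}+\frac{2aLR}{\mu(m-1)^2}+\frac L2\,\mathbb E\|\Delta_n\|^2. \tag{7}
$$
As $2a/\mu\le R/\sqrt2$ and $m>8$, the middle term is at most $\frac{\sqrt2V}{(m-1)^2}\le\frac{2V}{m(m-1)}$. By Lemma 3, the last term is at most $\frac V{m(m-1)}$. The induction hypothesis $F_{n-1}\le V/(m-1)$ now gives
$$
F_n\le\frac{(m-4)V+2V+V}{m(m-1)}=\frac Vm .
$$
Finally, $16\alpha^2(E-1)^2\ge E$ implies $\frac B{2\mu}\ge\frac{EG^2}{\mu(1-4\alpha^2)}$, so Eq. (4) implies Eq. (3). ∎

## B. The Dual-Gradient Rule

Algorithm 2 of [2] makes no mutation in the first two rounds. Afterwards, it moves each filter by the corresponding block of $\pm\beta_1\Delta_{n-1}$ or $\pm2\beta_2(\Delta_{n-1}+\Delta_{n-2})$, with the four choices equally likely. Any filters left over by rounding are taken to be unchanged. The mutation is centered, and
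$$
\mathbb E\|\delta_n^i\|^2\le\tfrac12\beta_1^2\,\mathbb E\|\Delta_{n-1}\|^2+2\beta_2^2\,\mathbb E\|\Delta_{n-1}+\Delta_{n-2}\|^2 .
$$
For $n\ge3$ we have $m-1\le\frac32(m-2)$. The induction hypothesis of Lemma 3 and the triangle inequality in $L^2$ therefore bound the right side by $\frac12(\beta_1^2+25\beta_2^2)R^2/(m-1)^2$.

This is Eq. (6) with $\alpha^2=(\beta_1^2+25\beta_2^2)/8$. Section A uses the size of the mutation nowhere else, so Theorem 1 holds for this rule with this $\alpha$, provided $\alpha<1/2$.

## C. Proof of Proposition 2

Let $n\to\infty$ with all other parameters fixed. By (F3) and Theorem 1, $a^2\le2LF_{n-1}\to0$, so the middle term of Eq. (7) is $o(m^{-2})$.

By (F1) and Lemma 3, $\frac1K\sum_i\nabla f_i(x_{k-1}^i)$ has $L^2$ norm at most $a+LR/(m-1)=o(1)$. Thus $\Delta_n$ differs by $o(1/m)$ in $L^2$ from
$$
M_n=\frac1K\sum_i\Big(\delta_n^i-\sum_k\lambda_k\big(g_k^i-\nabla f_i(x_{k-1}^i)\big)\Big).
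$$
The mutations and noise terms in this sum are pairwise orthogonal in $L^2$. Since $4\alpha^2/K\le\frac12$,
$$
\mathbb E\|M_n\|^2\le\frac12\,\mathbb E\|\Delta_{n-1}\|^2+\frac{4\bar\sigma^2}{\mu^2E(m-1)^2}.
$$
The number $\ell=\limsup m^2\,\mathbb E\|\Delta_n\|^2$ is finite by Lemma 3. It therefore satisfies $\ell\le\ell/2+4\bar\sigma^2/(\mu^2E)$, that is, $\ell\le8\bar\sigma^2/(\mu^2E)$.

Fix $c>4L\bar\sigma^2/(3\mu^2E)$. For large $n$, the last two terms of Eq. (7) total at most $3c/(m(m-1))$, so
$$
mF_n-c\le\Big(1-\frac3{m-1}\Big)\big((m-1)F_{n-1}-c\big).
$$
The factors $1-3/(m-1)$ are eventually positive and their product tends to zero. Hence $\limsup mF_n\le c$. Letting $c$ decrease and using $\gamma+T=Em$ proves Eq. (5).

The right side of Eq. (3), multiplied by $\gamma+T$, is a constant that is at least $2\kappa\bar\sigma^2/\mu$. When this constant is nonzero, it strictly exceeds the bound in Eq. (5), and so Eq. (3) holds for all large $T$. ∎
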